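\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{\bf Bounds on Ramsey Numbers\\ and Shannon Capacity\\
from Products of Three Colorings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}

\begin{document}
\maketitle

\begin{abstract}
The product construction of Abbott and Song shows that $R_n(k)-1$ is
supermultiplicative in the number of colors $n$. We ask whether a
product of optimal $n$-colorings can be optimal up to a constant
factor for infinitely many $n$, and we show that with three or more
factors it cannot. For all $k\ge 3$ and $n\ge 1$,
$$R_{3n}(k)-1\ \ge\ \max\{2,\lfloor\sqrt n\rfloor\}\,(R_n(k)-1)^3 .$$
The construction assumes nothing about the structure of the factors.
The inequality carries over to the largest zero-error codes for
channels with a given independence number, at least 2.

\medskip
We also study product rules for triangle-free colorings, a class of
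constructions which contains ours. With two factors such a rule gains
at most a constant, and with any fixed number of factors it gains at
most a polynomial in $n$.
\end{abstract}

\bigskip
\noindent
{\bf Keywords:} multicolor Ramsey numbers, product colorings, Shannon capacity\\
{\bf AMS classification subjects:} 05C55, 94A24, 05C76

\section{Introduction and Notation}

This paper concerns the loss incurred when optimal Ramsey colorings
are multiplied. Graphs are finite and simple. A {\em coloring} assigns
to each edge of a complete graph a color from a given {\em palette},
and it need not use all of the colors. We write $G(u,v)$ for the color
of the edge $uv$ in a coloring $G$.

The Ramsey number $R(k_1,\ldots,k_n)$ is the least $s$ such that every
coloring of $K_s$ with palette $\{1,\ldots,n\}$ contains, for some $i$,
a $K_{k_i}$ in color $i$. When all $k_i$ equal $k$ we write $R_n(k)$,
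and we put
$$N_n(k)=R_n(k)-1 .$$
An $n$-coloring on $N_n(k)$ vertices with no monochromatic $K_k$ is
called {\em optimal}.

For a graph $G$, let $\alpha(G)$ be its independence number and $G^n$
its $n$-th strong power. The vertices of $G^n$ are the words of length
$n$ over $V(G)$, and two distinct words are adjacent if their letters
are equal or adjacent in every position. If the edges of $G$ record
which letters a channel may confuse, then the independent sets of
$G^n$ are its zero-error codes of length $n$. The {\em Shannon
capacity} \cite{Sha} of $G$ is $c(G)=\sup_n\alpha(G^n)^{1/n}$.

\bigskip
Abbott \cite{Abb} and Song \cite{Song} used the lexicographic product
of colorings to prove
\begin{equation}
N_{m+n}(k)\ge N_m(k)\,N_n(k). \label{abbott}
\end{equation}
Xu and Radziszowski \cite{XR} showed that the product of two optimal
$n$-colorings is not optimal for $n\ge2$ and $k\ge 3$, and they deduced
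that no finite graph power attains the supremum of $c(G)$ over graphs
with $\alpha(G)=2$. Their improvement is by a bounded factor. This
suggests the following question, which we have not seen in the
literature.

\begin{quote}
Fix $k\ge3$ and $r\ge2$. Can the product of $r$ optimal $n$-colorings
be optimal up to a constant factor for infinitely many $n$, or must
$N_{rn}(k)/N_n(k)^r$ tend to infinity?
\end{quote}

We prove that the ratio tends to infinity for every $r\ge3$.
Theorem~3 in Section~3 colors many copies of the product of three
arbitrary colorings without using any new color, and it gives
\begin{equation}
N_{3n}(k)\ge \max\{2,\lfloor\sqrt n\rfloor\}\,N_n(k)^3
\qquad (k\ge3,\ n\ge1). \label{main}
\end{equation}
We do not settle the case $r=2$. There we prove that the ratio is
large at $n$ or at $2n$, for every large $n$. Section~4 shows that, for
triangles, constructions of our kind need three factors for an
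unbounded gain, and that with a fixed number of factors their gain is
at most polynomial in $n$. Section~5 gives the consequence for
zero-error codes.

\section{Some Prior Results}

Ramsey numbers and graph powers are linked by the following theorem,
of which we need only the diagonal case.

\begin{thm}
{\bf (Erd\H{o}s, McEliece, Taylor, 1971 \cite{EMT})}
For $k\ge2$ and $n\ge1$, the maximum of $\alpha(G^n)$ over all graphs
$G$ with $\alpha(G)=k-1$ equals $N_n(k)$.
\end{thm}

The result closest to ours is this strengthening of (\ref{abbott}).

\begin{thm}
{\bf (Xu, Radziszowski, 2012 \cite{XR})}
Let $k,n,m,s\ge2$. Suppose that some $n$-coloring of $K_s$ has no
monochromatic $K_k$ and has $m$ vertices spanning fewer than $n$
colors. Then
$$N_{2n}(k)\ge s^2+m\bigl(R(k-1,\underbrace{k,\ldots,k}_{n-1})-1\bigr).$$
\end{thm}

The right-hand side is at most $2N_n(k)^2$. In the explicit corollary
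for $k=3$ given in \cite{XR}, it is $(1+O(1/n))N_n(3)^2$.

Larger constant gains are known when the factors have a special form. A
coloring of an interval of integers is {\em linear} if the color of
$uv$ depends only on $|u-v|$. Work of Giraud \cite{Gir}, Abbott and
Hanson \cite{AH} and Rowley \cite{Row1} combines linear colorings on
$s$ and $t$ vertices into one on $2st-s-t+1$ vertices, and Rowley's
templates \cite{Row2} do somewhat better for particular first factors.
Optimal colorings, however, need not be linear. Chung \cite{Chu} proved
$N_{n+1}(3)\ge 3N_n(3)+N_{n-2}(3)$ for $n\ge3$ by joining modified
copies of one coloring with the help of a new color. Further
recurrences are collected in \cite{XXER,ds1}. We know of no earlier
construction which gains an unbounded factor from a fixed number of
arbitrary colorings.

\bigskip
The absolute lower bounds have changed greatly since \cite{XR}.
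Conlon and Ferber \cite{CF} began a series of exponential improvements
for fixed $n\ge3$. In 2026 OpenAI \cite{OAI} announced a
superexponential lower bound on $R_n(3)$, and Yang and Mao \cite{YM}
have since obtained $N_n(k)\ge n^{nk/80}$ for all $n\ge2$ and $k\ge3$.
It follows that $N_{rn}(k)/N_n(k)^r$ is exponentially large for
infinitely many $n$. It does not follow that the ratio tends to
infinity, because the known upper bounds, such as
$R_n(k)\le n^{n(k-1)}$ \cite{ES}, have a larger constant in the
exponent. Inequality (\ref{main}) compares the unknown values with each
other at every $n$. We claim no improvement of the absolute bounds, and
our proofs do not use them.

\section{A Construction with Three Factors}

Let $G_1,\ldots,G_r$ be colorings with vertex sets $V_1,\ldots,V_r$ and
pairwise disjoint palettes $P_1,\ldots,P_r$, and let $Q$ be a finite
set of {\em layers}. We will color the complete graph on
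$V_1\times\cdots\times V_r\times Q$. The {\em type} of an edge $uv$ is
the vector $\mathbf t=(t_1,\ldots,t_r)$, where
$t_\ell=G_\ell(u_\ell,v_\ell)$ if $u_\ell\ne v_\ell$, and $t_\ell=0$ if
$u_\ell=v_\ell$. The symbol $0$ is not a color.

An edge which receives a color $\gamma\in P_\ell$ {\em inherits} it if
$t_\ell=\gamma$, and {\em borrows} it if $t_\ell=0$. In the
lexicographic product there is one layer, and each edge inherits the
first nonzero entry of its type.

Borrowed colors already occur in the proof of Theorem~2 in \cite{XR},
and several copies of one vertex set occur in \cite{Chu}. We also let
the other coordinates decide on which side of a bipartite graph a
vertex has its neighbors, an idea related to the guessing argument of
\cite{OAI}.

\begin{thm}
Let $q\ge2$, and let $G_1,G_2,G_3$ be colorings on $s_1,s_2,s_3$
vertices with pairwise disjoint palettes satisfying
$$|P_1|\ge\binom q2,\qquad |P_2|\ge\binom q2,\qquad |P_3|\ge q^2 .$$
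Then there is a coloring $F$ on $q\,s_1s_2s_3$ vertices, with palette
$P_1\cup P_2\cup P_3$, such that for every $k\ge3$ and every
$\gamma\in P_\ell$, if $F$ contains a $K_k$ in color $\gamma$ then so
does $G_\ell$. For $q=2$ it is enough that the three palettes be
nonempty.
\end{thm}

The plan is as follows. Copies of the same point in different layers
are joined by colors borrowed from $P_1$. This displaces some edges,
which borrow from $P_2$, and these displace others, which borrow from
$P_3$. The edges displaced in the last step can all be given inherited
colors, so the process stops.

\bigskip
\noindent
{\bf Proof.}
Let $Q=\{0,\ldots,q-1\}$. Reserve the following distinct colors:
\begin{itemize}
\item $a_e\in P_1$ and $b_e\in P_2$ for each two-element set $e\subseteq Q$;
\item $g_s\in P_3$ for each residue $s$ modulo $q$;
\item $h_{ij}\in P_3$ for each ordered pair $(i,j)$ of distinct layers.
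\end{itemize}
Put $a_\emptyset=b_\emptyset=0$. If the type of an edge contains an
unreserved color, the edge inherits the first such color. Every other
edge has type $(a_e,b_f,t)$, where each of $e,f\subseteq Q$ has zero or
two elements, and $t$ is $0$, $g_s$ or $h_{ij}$. Let $x$ and $y$ be the
layers of its ends, possibly equal. We color it by one of three rules,
according to $t$.

\medskip
\noindent
{\bf Rule A: $t=0$.}
\begin{itemize}
\item[A1.] If $e=f=\emptyset$, then $x\ne y$. Borrow $a_{\{x,y\}}$.
\item[A2.] If $e\ne\emptyset$ and $f=\emptyset$, use $a_e$ when $x=y$,
and borrow $b_{\{x,y\}}$ when $x\ne y$.
\item[A3.] If $f\ne\emptyset$, let $i=\min f$. Use $b_f$ if both or
neither of $x,y$ equal $i$. Otherwise write $\{x,y\}=\{i,j\}$. Then
borrow $g_{i+j}$ if $e=\emptyset$, borrow $h_{ij}$ if $i\notin e$ and
$j\in e\setminus f$, and use $a_e$ in the remaining cases.
\end{itemize}

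\noindent
{\bf Rule B: $t=g_s$.}
The pairs of distinct layers with sum $s$ modulo $q$ form a matching
$M_s$. For each two-element set $e$ the graph $M_s\cup\{e\}$ on $Q$ is
a forest, and we fix a bipartition $\Pi(s,e)$ of it.
\begin{itemize}
\item[B1.] If $e=\emptyset$, use $g_s$ when $f=\emptyset$, and $b_f$
when $f\ne\emptyset$.
\item[B2.] If $e\ne\emptyset$, use $a_e$ when $x$ and $y$ lie in the
same part of $\Pi(s,e)$, and $g_s$ when they do not.
\end{itemize}

\noindent
{\bf Rule C: $t=h_{ij}$.}
Put $p=\{i,j\}$. If neither $x$ nor $y$ is in $p$, use $h_{ij}$.
Otherwise use the table below, where $z$ denotes a layer outside $p$,
and $z_f=\min(f\setminus p)$ in row C4.

\begin{center}
\begin{tabular}{ll|c|c|c}
 & & layers $i,z$ & layers $j,z$ & $x,y\in p$\\ \hline
C1 & $f=\emptyset$ & $h_{ij}$ & $h_{ij}$ & $\lambda$\\ \hline
C2 & $f\cap p=\{i\}$ & $b_f$ & $b_f$ & $\lambda$\\ \hline
C3 & $f=p$ & $b_f$ & $\mu$ & $b_f$ if $x=y$\\
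 & & & & $\lambda$ if $x\ne y$\\ \hline
C4 & $f\ne\emptyset,\ i\notin f$ & $b_f$ if $z\ne z_f$ & $\mu$ & $b_f$\\
 & & $\lambda$ if $z=z_f$ & &
\end{tabular}
\end{center}

\noindent
The entries $\lambda$ and $\mu$ stand for
$$
\lambda=\begin{cases}
h_{ij} & \text{if } e=\emptyset,\\
h_{ij} & \text{if } e=p \text{ and } x=y,\\
a_e & \text{otherwise,}
\end{cases}
\qquad
\mu=\begin{cases}
a_e & \text{if } e\cap p=\{j\},\\
h_{ij} & \text{otherwise.}
\end{cases}
$$

This defines $F$. Colors are borrowed only where Rule A says so, and
all other edges inherit their colors. We claim that
\begin{quote}
{\em no edge with a borrowed color lies in a monochromatic triangle.}
\end{quote}
The claim implies the stated property of $F$. Indeed, for $k\ge3$ all
edges of a $K_k$ in color $\gamma\in P_\ell$ must then inherit
$\gamma$, so the $\ell$-th coordinates of its vertices are distinct and
span a $K_k$ in color $\gamma$ in $G_\ell$.

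\medskip
Suppose that $uv$ borrows $\gamma\in P_\ell$ and that $uvw$ is
monochromatic. The edges borrowing any one color join distinct layers
along a matching on $Q$, so they form a bipartite graph. If
$w_\ell=u_\ell=v_\ell$, then all three edges would borrow $\gamma$,
which is therefore impossible. Hence $wu$ and $wv$ inherit $\gamma$.
Since $\gamma$ is reserved and $u_3=v_3$, their types have the form
$$(a_e,b_f,t)\qquad\text{and}\qquad(a_{e'},b_{f'},t),$$
respectively. These two types agree in each coordinate where $u$ and
$v$ agree. Moreover,
\begin{quote}
$(*)$ if one of these two types has $0$ in some coordinate, then the
other has the same entry there as the type of $uv$.
\end{quote}
We consider the four kinds of borrowed colors. The auxiliary graphs $L$
below may have loops, and a layer with a loop counts as its own
neighbor.

\medskip
\noindent
{\em Case 1: $\gamma=a_e$.}
By A1, $u$ and $v$ agree in all three coordinates and lie in the two
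layers of $e$. Thus $wu$ and $wv$ have the same type. Let $L$ be the
graph of those pairs of layers for which this type receives $a_e$. The
layer of $w$ is a common neighbor in $L$ of the two elements of $e$. We
check that no such neighbor exists.
\begin{itemize}
\item In A2, $L$ has only loops.
\item In A3, $L$ is a loopless star with center $i=\min f$. The common
neighbor must be $i$, and then $i\notin e$. So $e\ne f$, and there is
some $j\in e\setminus f$. But the pair $ij$ receives $h_{ij}$.
\item In B2, no edge of $L$ crosses $\Pi(s,e)$, while the elements of
$e$ lie in different parts.
\item In C1 and C2, all edges of $L$ lie inside $p$. This forces $e=p$,
and then $L$ has the single edge $ij$ and no loops.
\item In C3, $L$ is a loopless star with center $j$. The common
neighbor must be $j$, and then $j\notin e$. So $\mu=h_{ij}$, and $L$
has the single edge $ij$.
\item In C4, every edge of $L$ joins $p$ to $Q\setminus p$. If
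$e\cap p=\{j\}$, then the elements of $e$ are on opposite sides.
Otherwise $L$ has the single edge $iz_f$.
\end{itemize}

\noindent
{\em Case 2: $\gamma=b_f$.}
By A2, $u$ and $v$ lie in the two layers of $f$, and $u_1\ne v_1$. Thus
$f'=f$, and $e,e'$ are not both empty. This excludes Rule B, which uses
$b_f$ only when the first entry of the type is $0$. In Rules A and C,
the graph $L$ of pairs of layers receiving $b_f$ does not depend on the
first entry. So the two elements of $f$ have a common neighbor in $L$.
This is again impossible.
\begin{itemize}
\item In A3, the layer $\min f$ is adjacent only to itself.
\item In C2, every edge of $L$ joins $p$ to $Q\setminus p$, and the
elements of $f$ are on opposite sides.
\item In C3, the layer $j\in f$ is adjacent only to itself.
\item In C4, the layer $z_f\in f$ is isolated.
\end{itemize}

\noindent
{\em Case 3: $\gamma=g_s$.}
By A3, the layers of $u$ and $v$ form an edge of $M_s$, and we have
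$u_1=v_1$ and $u_2\ne v_2$. Thus $e'=e$, and $f,f'$ are not both empty.
If $e=\emptyset$, then B1 gives one of $wu,wv$ a color from $P_2$. If
$e\ne\emptyset$, then the layers of $u$ and $v$ are in different parts
of $\Pi(s,e)$, so B2 gives one of $wu,wv$ the color $a_e$.

\medskip
\noindent
{\em Case 4: $\gamma=h_{ij}$.}
We may assume that $u$ is in layer $i$ and $v$ in layer $j$. By A3, the
type of $uv$ is $(a_{e_0},b_{f_0},0)$, where $e_0\cap p=\{j\}$ and
$f_0\cap p=\{i\}$.

Suppose that the layer of $w$ is in $p$. Then $wu$ and $wv$ are both
colored by an entry $\lambda$, so $e,e'\in\{\emptyset,p\}$. Neither
equals $e_0$, so by $(*)$ neither is empty. The definition of $\lambda$
now puts $w$ in the layer of $u$ and also in the layer of $v$, a
contradiction.

Suppose that the layer of $w$ is outside $p$. By row C2, neither $f$
nor $f'$ equals $f_0$, so by $(*)$ neither is empty. Hence $wu$ is
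colored by the entry $\lambda$ of row C4, which forces $e=\emptyset$,
and $wv$ is colored by an entry $\mu$. By $(*)$ we have $e'=e_0$, so
$wv$ receives $a_{e_0}$. This contradiction proves the claim.

\medskip
Finally, if $q=2$, then the only color of $P_3$ which Rule A borrows is
$g_1$. In that case we reserve only $a_Q$, $b_Q$ and $g_1$, and omit
Rule C. $\diamondsuit$

\bigskip
The theorem treats each color separately, so it also applies to
off-diagonal Ramsey numbers with all arguments at least 3. We state
only the diagonal consequences.

\bigskip
\noindent
{\bf Corollary}
{\em Let $k\ge3$ and $n\ge1$, and put
$q=\max\{2,\lfloor\sqrt n\rfloor\}$. Then for every $r\ge1$,
\begin{equation}
N_{rn}(k)\ge q^{\lfloor (r-1)/2\rfloor}\,N_n(k)^r . \label{many}
\end{equation}
In particular, $N_{rn}(k)/N_n(k)^r\to\infty$ as $n\to\infty$ for each
$r\ge3$. Furthermore,
\begin{equation}
\frac{N_{2n}(k)}{N_n(k)^2}\cdot\frac{N_{4n}(k)}{N_{2n}(k)^2}
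\ \ge\ \lfloor\sqrt{2n}\rfloor . \label{double}
\end{equation}}

\noindent
{\bf Proof.}
Inequality (\ref{many}) is trivial for $r=1$, and it follows from
(\ref{abbott}) for $r=2$. To pass from $r$ to $r+2$, apply Theorem~3 to
optimal colorings with $n$, $n$ and $rn$ colors. For (\ref{double}),
apply it to optimal colorings with $n$, $n$ and $2n$ colors, using
$\max\{2,\lfloor\sqrt{2n}\rfloor\}$ layers. This gives
$N_{4n}(k)\ge\lfloor\sqrt{2n}\rfloor\,N_n(k)^2N_{2n}(k)$.
$\diamondsuit$

\bigskip
For $n=1$ and $k=3$ the three factors are single edges, and the
construction gives a 3-coloring of $K_{16}$ without monochromatic
triangles. Since $R_3(3)=17$ \cite{GG}, equality holds in (\ref{main})
in this case.

\section{Limits of Product Rules}

A {\em product rule} with palettes $P_1,\ldots,P_r$ and layer set $Q$
assigns a color $\varphi(\mathbf t;x,y)=\varphi(\mathbf t;y,x)$ to each
type $\mathbf t$ and layers $x,y$, except when $\mathbf t=\mathbf 0$
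and $x=y$. We require that each color be inherited or borrowed, that
is, a value $\gamma\in P_\ell$ is allowed only if
$t_\ell\in\{\gamma,0\}$. The rule is {\em sound} if the resulting
coloring has no monochromatic triangle whenever the factors have none.
The lexicographic product and the construction of Theorem~3 are sound
product rules. The gain of a rule over (\ref{abbott}) is its number of
layers.

\begin{thm}
$(a)$ A sound product rule with two factors has fewer than $70$ layers,
whatever the sizes of its palettes.

\noindent
$(b)$ For each $r$ there is a constant $C_r$ such that a sound product
rule with $r$ palettes of size $n$ has at most $(n+1)^{C_r}$ layers.
\end{thm}

\noindent
{\bf Proof.}
Say that three types {\em fit} if, in each coordinate, their entries
are all zero, or one is zero and the other two are equal, or all are
nonzero and not all equal. Such types are realized on a triangle by
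factors with at most three vertices and no monochromatic triangle.
Hence, if $\mathbf s,\mathbf s',\mathbf t$ fit, then for a sound rule
the values
\begin{equation}
\varphi(\mathbf s;w,x),\qquad \varphi(\mathbf s';w,y),\qquad
\varphi(\mathbf t;x,y) \label{fit}
\end{equation}
are not all equal, whenever all three are defined.

\medskip
$(a)$ Suppose that $|Q|\ge70$. The coloring
$\kappa(x,y)=\varphi(\mathbf 0;x,y)$ of the pairs of layers has no
monochromatic triangle. Since $R(5,5)\le\binom84=70$ \cite{ES}, there
is a set $X$ of five layers on which $\kappa$ takes values in one
palette, say $P_1$. Choose distinct $x,x'\in X$ and let
$d=\kappa(x,x')$. The types $(d,0),(d,0),(0,0)$ fit, so for some
$y\in\{x,x'\}$ the color $b=\varphi((d,0);x,y)$ differs from $d$. Thus
$b\in P_2$.

For all $a,a'\in P_1\setminus\{d\}$ the types $(a,b),(a',b),(d,0)$ fit.
Also, an edge of type $(a,b)$ can only receive $a$ or $b$. So for each
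$z\in X$ there is a layer $w\in\{x,y\}$ such that
$$\varphi((a,b);z,w)=a\qquad\text{for all } a\in P_1\setminus\{d\}.$$
Three elements of $X$ share the same $w$, and two of these, $z$ and
$z'$, satisfy $\kappa(z,z')\ne d$. With $a=\kappa(z,z')$, the types
$(a,b),(a,b),(0,0)$ on the layers $w,z,z'$ give a triangle in color
$a$, a contradiction.

\medskip
$(b)$ The {\em support} of a type is the set of its nonzero
coordinates. For $X\subseteq Q$ and a set of colors $Z$, an
{\em $(X,Z)$-edge} is a triple $(\mathbf t;x,y)$ in the domain of
$\varphi$ with $x,y\in X$ and no entry of $\mathbf t$ in $Z$. A
{\em pattern} of $(X,Z)$ is a pair $(S,\ell)$, with $\ell\notin S$,
such that some $(X,Z)$-edge with support $S$ has its color in
$P_\ell\setminus Z$. Shrinking $X$ or enlarging $Z$ creates no new
patterns.

Choose a longest sequence $\ell_1,\ldots,\ell_m$, possibly empty, such
that each $(\{\ell_1,\ldots,\ell_{j-1}\},\ell_j)$ is a pattern. We make
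this choice depend only on the set of patterns. Let $B(X,Z)$ be the set
of colors borrowed by $(X,Z)$-edges with support
$\{\ell_1,\ldots,\ell_m\}$. By maximality, $B(X,Z)\subseteq Z$. Put
$D=2rn(n^r+1)^r$.

\medskip
\noindent
{\em Claim. If $|X|\ge2$, then there are $X'\subseteq X$ and
$Z'\supseteq Z$, with $|X'|\ge|X|/D$ and $|Z'|\le|Z|+r^2$, such that
either $(X',Z')$ has fewer patterns than $(X,Z)$, or it has the same
patterns and $B(X',Z')$ is a proper subset of $B(X,Z)$.}

\medskip
To prove the claim, number the factors so that $\ell_j=j$. Fix
$w\in X$, and put $X_m=X\setminus\{w\}$ and $Z_m=Z$. We choose the
entries of a type $\mathbf s=(s_1,\ldots,s_m,0,\ldots,0)$ from right to
left. At stage $j$ we have sets $X_j\subseteq X_m$ and
$Z_j\supseteq Z$, and colors $s_{j+1},\ldots,s_m\notin Z$, such that
\begin{equation}
\varphi(\mathbf s;w,x)\notin\{s_{j+1},\ldots,s_m\} \label{inv}
\end{equation}
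for all $x\in X_j$ and all choices of $s_i\in P_i\setminus Z_j$,
$1\le i\le j$. This is vacuous for $j=m$.

Let $j\ge1$. Consider the pairs $(s_j,\mathbf t)$, where
$s_j\in P_j\setminus Z_j$ and $\mathbf t$ is a type with support
$\{1,\ldots,j-1\}$. There are at most $n^r$ of them. Say that such a
pair {\em blocks} $x\in X_j$ if $\varphi(\mathbf s;w,x)\ne s_j$ for all
choices of $s_i\in P_i\setminus\{t_i\}$, $1\le i<j$. If $x,y\in X_j$
and $\varphi(\mathbf t;x,y)=s_j$, then the pair blocks $x$ or $y$,
since otherwise we would get three types which fit and have equal
values in (\ref{fit}). So, if $Y$ is the set of layers of $X_j$ blocked
by no pair, then $(\{1,\ldots,j-1\},j)$ is not a pattern of $(Y,Z_j)$.

If $|Y|\ge|X_j|/(n^r+1)$, we stop and take $(X',Z')=(Y,Z_j)$. Otherwise
a single pair $(s_j,\mathbf t)$ blocks a set $X_{j-1}$ of at least
$|X_j|/(n^r+1)$ layers. We fix this $s_j$ and put
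$Z_{j-1}=Z_j\cup\{t_1,\ldots,t_{j-1}\}$. Then (\ref{inv}) holds at
stage $j-1$.

If we reach stage $0$, then for each $x\in X_0$ the triple
$(\mathbf s;w,x)$ is an $(X,Z)$-edge which does not inherit its color.
At least $|X_0|/(rn)$ of these edges have the same color
$\gamma\in B(X,Z)$. Let $X'$ be the set of the corresponding layers
$x$, and let $Z'=Z\cup\{s_1,\ldots,s_m\}$. If $(\mathbf t;x,y)$ is an
$(X',Z')$-edge with support $\{1,\ldots,m\}$, then
$\mathbf s,\mathbf s,\mathbf t$ fit, so its color is not $\gamma$.
Thus, unless a pattern has been lost,
$B(X',Z')\subseteq B(X,Z)\setminus\{\gamma\}$. The bounds on $|X'|$ and
$|Z'|$ hold in every case, and the claim follows.

\medskip
Start with $(Q,\emptyset)$ and apply the claim as long as $|X|\ge2$.
From any pair $(X,Z)$, at most $|B(X,Z)|\le|Z|$ consecutive steps can
preserve the set of patterns. There are at most $r2^{r-1}$ patterns to
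lose, and each step adds at most $r^2$ colors to $Z$. So the number of
steps is at most some $T$ depending only on $r$. The process ends with
$|X|\le1$, and hence $|Q|\le D^T\le(n+1)^{C_r}$ for a suitable $C_r$.
$\diamondsuit$

\bigskip
By Theorems~3 and~4, the least number of factors for which sound
product rules have unbounded gain is exactly three. With three palettes
of size $n$, the largest gain lies between $\lfloor\sqrt n\rfloor$ and
a fixed power of $n+1$, and we do not know the right exponent.
Theorem~4 concerns only product rules and gives no upper bound on
Ramsey numbers. In particular, it leaves open whether
$N_{2n}(3)/N_n(3)^2\to\infty$.

\section{Shannon Capacity}

By Theorem~1 and the bounds in \cite{OAI,YM}, the supremum of $c(G)$
over graphs with a given independence number, at least 2, is infinite.
That no finite power attains it is now immediate. The stronger fact
behind the argument in \cite{XR} is that the best code of length $n$,
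over all such channels, is already beaten in rate at length $2n$. The
next theorem gives an unbounded margin over concatenation at length
$3n$.

\begin{thm}
Let $G$ be a graph with $\alpha(G)\ge2$, let $n\ge1$, and put
$q=\max\{2,\lfloor\sqrt n\rfloor\}$. Then there is a graph $H$ with
$\alpha(H)=\alpha(G)$ such that
$$\alpha(H^{3n})\ge q\,\alpha(G^n)^3,\qquad\text{and so}\qquad
c(H)\ge q^{1/(3n)}\,\alpha(G^n)^{1/n}.$$
\end{thm}

\noindent
{\bf Proof.}
Let $k=\alpha(G)+1$. By Theorem~1, $\alpha(G^n)\le N_n(k)$, and there
is a graph $H$ with $\alpha(H)=k-1$ and $\alpha(H^{3n})=N_{3n}(k)$. Now
apply (\ref{main}). $\diamondsuit$

\bigskip
Thus, among channels with a given independence number, at least 2, the
best code of length $3n$ carries at least $\frac12\log_2 n-1$ more bits
than three best codes of length $n$ together. The graph $H$ may depend
on $n$. The change of channel is necessary, since a perfect graph $G$
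has $\alpha(G^n)=\alpha(G)^n$ for all $n$.

\end{document}
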